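# One Loss Suffices: Predictive Characterizations of Conditional Independence and Their Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Burkart and Király showed that $X$ and $Y$ are conditionally dependent given $Z$ exactly when $X$ improves the point prediction of $Y$ under *some* convex loss. That loss depends on the unknown distribution. They asked whether infinitely many losses are needed, and whether minimal sets of losses exist for multivariate regression.

We show that one fixed loss suffices. It can be taken arbitrarily close to the squared loss in $C^{1,\alpha}$ for any $\alpha<1$, and more generally for any modulus of continuity of the gradient weaker than Lipschitz. The threshold is exact, since no $C^{1,1}$ perturbation of the squared loss works. We also determine the optimal order, on the logarithmic scale, of the improvement that such a loss can guarantee.

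Within the convex class we answer both questions. No finite set of convex losses suffices, and in every dimension there is a minimal set consisting of countably many weighted squared losses.

## 1. Introduction

### 1.1. Setting: certifying dependence by prediction

If $X$ and $Y$ are independent given $Z$, then adding $X$ to the features $Z$ cannot lower the best expected loss for predicting $Y$. The converse depends on the loss. The squared loss, for instance, sees only conditional means.

Burkart and Király [3] call a set of losses *faithful* if every dependence is seen by one of its members. They call it *strictly faithful* if it is also minimal. Their main result [3, Theorems 3 and 4] is that the set of all convex losses on $\mathbb R^q$ is faithful, with or without a conditioning variable. We determine how far this set can be reduced.

### 1.2. Principal contributions

Our main result, Theorem 3, replaces "some convex loss" by a single loss chosen in advance. A special case reads as follows.

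> For every $q\ge1$, $\alpha\in(0,1)$ and $\eta>0$ there is a loss $L(a,y)=|a-y|^2+h(a,y)$ on $\mathbb R^q\times\mathbb R^q$, with $\sup_y\|h(\cdot,y)\|_{C^{1,\alpha}}\le\eta$, such that for all $(X,Y,Z)$ with $\mathbb E|Y|^2<\infty$,
> $$X\perp\!\!\!\perp Y\mid Z\iff \inf_f\mathbb E\,L(f(X,Z),Y)=\inf_g\mathbb E\,L(g(Z),Y).$$
> For $\alpha=1$ there is no such loss, however large $\eta$ is.

A reweighting removes the moment condition (Remark 3.2). We find the least size of a faithful set in each of the following classes.

| Class of losses | Least size | Theorem |
|---|---|---|
| Squared loss plus a $C^{1,\alpha}$ function, $\alpha<1$ | 1 | 3 |
| Coercive, $C^1$, nonnegative, and zero exactly at correct predictions | 2 | 4 |
| Squared loss plus a $C^{1,1}$ function | no finite set | 1 |
| Convex | countably infinite, attained by a strictly faithful set | 1, 2 |

Theorem 5 is quantitative. For labels in $[0,1]$, a dependence of size $D$ in the Cramér distance yields an improvement of at least $\exp(-C/D)$. Only the constant $C$ can be improved.

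### 1.3. Paper overview

Section 2 reviews earlier work. Section 3 treats the negative result, then convex losses, then the single loss and its refinements. Section 4 discusses the scope of the results. The appendix shows that a nondegeneracy hypothesis in the negative result cannot be dropped.

## 2. Background

### 2.1. The state of the art

**Point prediction.** That conditional independence rules out improvement under every loss is well known [4, Lemma 1]. Van Rooyen and Williamson [18] give a converse that quantifies over all losses. The converse in [3] uses all convex losses, or all quantile losses when $q=1$.

**Probabilistic prediction.** If the prediction is an entire distribution, one strictly proper loss suffices. This was shown by Gressmann, Király, Mateen and Oberhauser [7], who remark that point prediction may need infinitely many. The dependence coefficients of Azadkia and Chatterjee [2] and of Huang, Deb and Sen [8] likewise compare infinite-dimensional summaries of conditional laws.

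**Encoding a distribution in an action.** Without regularity conditions, one real number can encode a distribution [6]. The closest precursor of Theorem 3 is due to Arieli and Mueller-Frank [1]. They consider compact metrizable state and action spaces. If the action space has no isolated points, they prove that optimal actions reveal beliefs for a generic *continuous* utility function. Thus the existence of a single faithful continuous loss on a compact domain, and the idea that such losses are generic, are theirs.

**Dimension bounds.** Ramaswamy and Agarwal [11] and Finocchiaro, Frongillo and Waggoner [5] use subgradients to find flats of small codimension on which a convex loss has a common minimizer. The convex case of Theorem 1 adapts their argument. Frongillo and Kash [6] prove dimension bounds for identifiable statistics. Jia [9] proves such bounds for central moments, including when both the loss and the minimizer map are $C^1$.

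### 2.2. What was left open

Genericity in the uniform norm gives no control of derivatives. The dimension bounds assume convexity, or additional structure such as identifiability or a smooth minimizer map. To our knowledge, it was not known how smooth a single faithful loss can be, or how much improvement it can guarantee. Nor do we know an earlier strictly faithful set of convex regression losses. The quantile losses do not form one (Section 3.8).

## 3. Predictive characterizations of independence

### 3.1. Mathematical setting

Labels lie in $\mathbb R^q$ and predictions in $\mathbb R^d$. We take $d=q$ whenever $a-y$ appears. The variables $X$ and $Z$ take values in arbitrary measurable spaces. The law of $Y$ belongs to the set $\mathcal P$ of laws with finite second moment. Write $P_Z$ and $P_{X,Z}$ for the conditional laws of $Y$. Then $X\perp\!\!\!\perp Y\mid Z$ means that $P_{X,Z}=P_Z$ almost surely.

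A *loss* is a Borel function $L:\mathbb R^d\times\mathbb R^q\to\mathbb R$ that is bounded below and is $O(1+|y|^2)$, locally uniformly in $a$. It is *convex* if each $L(\cdot,y)$ is convex. It is *coercive* if each $L(\cdot,y)$ is continuous and tends to $\infty$ at infinity. Gradients are taken in $a$.

For a measurable prediction functional $f$, put $\varepsilon_L(f)=\mathbb E\,L(f(X,Z),Y)$. The *gain* from $X$ is
$$\Delta_L=\inf_{g=g(Z)}\varepsilon_L(g)-\inf_{f=f(X,Z)}\varepsilon_L(f)\ \ge 0 .$$

**Definition 3.1.** A set $\mathcal L$ of losses is *conditionally faithful* if, whenever $X$ and $Y$ are dependent given $Z$, some $L\in\mathcal L$ has $\Delta_L>0$. It is *faithful* if this holds for constant $Z$. It is *strictly faithful* if it is faithful and no proper subset is.

The last two notions are those of [3], with the counting measure on $\mathcal L$ and with nonconvex losses admitted.

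**Remark 3.2.** If $\mathcal L$ is conditionally faithful, then the losses $L(a,y)/(1+|y|^2)$, $L\in\mathcal L$, are conditionally faithful without any moment condition. To see this, reweight the joint law by a density proportional to $(1+|Y|^2)^{-1}$. This makes $Y$ square integrable. It preserves null sets and conditional probabilities given $(Y,Z)$, so it preserves conditional independence in both directions. Expected losses under the two laws correspond up to a constant factor.

We begin with the known direction.

**Proposition 3.3.** *If $X\perp\!\!\!\perp Y\mid Z$, then $\Delta_L=0$ for every loss $L$.*

*Proof.* Fix $f$, and let $U$ be uniform on $[0,1]$ and independent of $(Y,Z)$. Every probability kernel into $\mathbb R^d$ can be realized as a measurable function of a uniform variable [10, Lemma 3.22]. So there is a measurable $\varphi$ such that $\varphi(Z,U)$ and $f(X,Z)$ have the same law given $Z$. Both are independent of $Y$ given $Z$. Hence $\varepsilon_L(f)=\int_0^1\varepsilon_L(\varphi(\cdot,u))\,du\ge\inf_g\varepsilon_L(g)$. ∎

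### 3.2. Faithfulness as separation of distributions

For $P,Q\in\mathcal P$ define
$$R_L(a,P)=\int L(a,y)\,P(dy),\qquad H_L(P)=\inf_aR_L(a,P),$$
$$J_L(P,Q)=H_L\Big(\frac{P+Q}2\Big)-\frac{H_L(P)+H_L(Q)}2 .$$
The function $H_L$ is concave, so $J_L\ge0$. We say that $L$ *separates* $P$ and $Q$ if $J_L(P,Q)>0$.

If $L$ is coercive, then $R_L(\cdot,P)$ is continuous by dominated convergence and tends to infinity by Fatou's lemma. It therefore has a minimizer. In this case $J_L(P,Q)=0$ holds exactly when $R_L(\cdot,P)$ and $R_L(\cdot,Q)$ have a common minimizer; compare [6].

**Lemma 3.4.**

*(i) A set $\mathcal L$ is faithful if and only if any two distinct laws in $\mathcal P$ are separated by a member of $\mathcal L$. It is strictly faithful if and only if, in addition, each member separates a pair that no other member separates.*

*(ii) A countable faithful set of coercive losses is conditionally faithful.*

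*Proof.* (i) Let $Z$ be constant. If $X$ is a fair coin and $Y$ has conditional laws $P,Q$, then $\Delta_L=J_L(P,Q)$. This proves necessity.

Conversely, let $X$ and $Y$ be dependent. There is an event in $\sigma(X)$, of probability $s\in(0,1)$, such that the laws $P,Q$ of $Y$ given the event and given its complement differ. Then
$$\Delta_L\ge H_L(sP+(1-s)Q)-sH_L(P)-(1-s)H_L(Q).$$
As a function of $s\in[0,1]$, the right side is nonnegative and concave. If it is positive at $1/2$, it is positive on $(0,1)$. This proves sufficiency. For strictness, apply the criterion to each $\mathcal L\setminus\{L\}$.

(ii) Suppose that all gains vanish, and fix $L\in\mathcal L$. The function $R_L(a,P_z)$ is continuous in $a$, is measurable in $z$, and attains its minimum in $a$. Such a function has a measurable minimizer $g(z)$ [13, Theorem 14.37]. The same holds given $(X,Z)$. Thus
$$0=\Delta_L=\mathbb E\big[R_L(g(Z),P_{X,Z})-H_L(P_{X,Z})\big].$$
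The integrand is nonnegative, so almost surely $g(Z)$ is a minimizer for both $P_Z$ and $P_{X,Z}$. Since $\mathcal L$ is countable, almost surely no member separates these two laws. By (i) they are equal. ∎

### 3.3. Finitely many convex or regular losses never suffice

**Definition 3.5.** A loss is *regular* if it is coercive, each $L(\cdot,y)$ has a locally Lipschitz gradient, and for every $a$ the vectors $\nabla L(a,y)$, $y\in\mathbb R^q$, span $\mathbb R^d$.

The spanning condition holds, for example, if $\langle\nabla L(a,y),a-y\rangle>0$ whenever $a\ne y$.

**Theorem 1.** *Let each of $L_1,\dots,L_m$ be convex or regular, with predictions in $\mathbb R^{d_1},\dots,\mathbb R^{d_m}$. Then there are distinct finitely supported laws that none of these losses separates. In particular, $\{L_1,\dots,L_m\}$ is not faithful.*

The proof does not use the growth condition in $y$.

*Proof.* We may assume $L_i\ge0$. Fix a label $y_0$. For each regular $L_i$, the set
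$$K_i=\{a:L_i(a,y_0)\le L_i(0,y_0)+1\}$$
is compact. By compactness and continuity of the gradients, we can choose distinct labels $y_0,\dots,y_n$, with $n>\sum_id_i$, such that $\nabla L_i(a,y_0),\dots,\nabla L_i(a,y_n)$ span $\mathbb R^{d_i}$ for every regular $L_i$ and every $a\in K_i$.

For $p\in\mathbb R^{n+1}$ put $R_i(a,p)=\sum_jp_jL_i(a,y_j)$ and $H_i(p)=\inf_aR_i(a,p)$. Consider the nonempty open set
$$W=\Big\{p\in(0,\infty)^{n+1}:\ \sum_{j\ge1}p_jL_i(0,y_j)<p_0\ \text{ for all } i\Big\}.$$
We claim that for each $i$ and almost every $p\in W$ there is a subspace $V_i\subset\mathbb R^{n+1}$ of codimension $d_i$ such that
$$H_i(p+u)+H_i(p-u)=2H_i(p)\qquad\text{for all small }u\in V_i.\tag{1}$$

Granting the claim, choose a $p$ that works for every $i$. Since $n>\sum_id_i$, there is a small $u\ne0$ in $\bigcap_iV_i$ with $\sum_ju_j=0$. The probability vectors $(p\pm u)/\sum_jp_j$ are the required laws. We now prove the claim, dropping the index $i$.

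*Convex case.* Fix any $p\in W$. For $\eta>0$ let $L^\eta=L+\eta|a|^2$, with corresponding $R^\eta$ and $H^\eta$. Let $a_\eta$ minimize $R^\eta(\cdot,p)$. There are subgradients $v_j$ of $L^\eta(\cdot,y_j)$ at $a_\eta$ with $\sum_jp_jv_j=0$. Choose a subspace $V^\eta$ of codimension $d$ inside $\{u:\sum_ju_jv_j=0\}$.

If $u\in V^\eta$ and $|u|\le\frac12\min_jp_j$, then $a_\eta$ also minimizes $R^\eta(\cdot,p+u)$. So (1) holds for $H^\eta$ on this ball. As $\eta\downarrow0$ we have $H^\eta\downarrow H$. All these functions are finite and concave on the open orthant, hence continuous there, and Dini's theorem makes the convergence locally uniform. Along a subsequence, $V^\eta$ converges to a subspace $V$ of codimension $d$. Identity (1) passes to the limit.

*Regular case.* For $p\in W$, a minimizer $a$ of $R(\cdot,p)$ exists. It lies in $K$, because
$$p_0L(a,y_0)\le R(a,p)\le R(0,p)<p_0\,(L(0,y_0)+1).$$
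It satisfies $G(a)p=0$, where $G(a)$ is the $d\times(n+1)$ matrix with columns $\nabla L(a,y_j)$.

Cover $K$ by finitely many open balls $O$, on each of which a fixed $d\times d$ minor of $G$ is nonzero. On such a ball, solve $G(a)p=0$ for the corresponding $d$ coordinates of $p$. This gives a locally Lipschitz map
$$\Psi:O\times\mathbb R^{n+1-d}\to\mathbb R^{n+1}$$
such that $\Psi(a,\cdot)$ is a linear isomorphism onto $\ker G(a)$. Put
$$S=\{(a,s):a\text{ minimizes }R(\cdot,\Psi(a,s))\}.$$
This set is relatively closed. Each section $S_a$ is convex, since it is defined by linear inequalities in $s$.

Let $E=\{(a,s)\in S:s\notin\operatorname{int}S_a\}$. By convexity, $s\in\operatorname{int}S_a$ exactly when, for some integer $r\ge1$, all the points $s\pm e_l/r$ lie in $S_a$. Hence $E$ is Borel. The boundary of a convex set is Lebesgue null, so $E$ is null by Fubini's theorem. Since $\Psi$ is locally Lipschitz between spaces of the same dimension $n+1$, the set $\Psi(E)$ is null too.

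Now let $p\in W$ lie outside these finitely many null sets, and let $a$ be a minimizer for $p$. For a ball $O$ containing $a$, we have $p=\Psi(a,s)$ with $s\in\operatorname{int}S_a$. Thus $H(p+u)=R(a,p+u)$ for all small $u\in\ker G(a)$. This gives (1). ∎

### 3.4. Strictly faithful sets of convex losses

The next result answers the questions that follow Theorems 2 and 3 of [3].

**Theorem 2.** *Let $q\ge1$.*

*(i) Every faithful set of convex losses is infinite. If its members are coercive and continuous in $y$, it has a countable subset that is conditionally faithful.*

*(ii) There are smooth weights $w_j:\mathbb R^q\to[1,4]$ such that the losses*
$$L_j(a,y)=w_j(y)\,|a-y|^2,\qquad j=1,2,\dots,$$
*form a strictly faithful and conditionally faithful set.*

*Proof.* (i) The first assertion is Theorem 1. For the second, give $\mathcal P$ the quadratic Wasserstein metric. This metric is separable, and integrals of continuous functions of quadratic growth are continuous for it [19, Chapter 6].

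If $P_n\to P$, the convex functions $R_L(\cdot,P_n)$ converge pointwise to $R_L(\cdot,P)$, hence locally uniformly [12, Theorem 10.8]. The limit tends to infinity at infinity, so by convexity the minimizers eventually lie in a fixed ball. Hence $H_L(P_n)\to H_L(P)$.

The sets $\{J_L>0\}$ therefore form an open cover of the separable metric space $\{(P,Q):P\ne Q\}$. Take a countable subcover and apply Lemma 3.4.

(ii) *Construction.* Let $s_j=3je_1$ and $t_j=(3j+1)e_1$, and let $S$ be the set of all these points. Define the vector space
$$V=\{\varphi\in C_c^\infty(\mathbb R^q):\varphi(s_j)=\varphi(t_j)\text{ for all }j\}.$$
Its unit ball $V_1$ in the uniform norm is separable. Let $(\varphi_j)$ list each element of a countable dense subset of $V_1$ infinitely often. Let $b_j$ be smooth, with $0\le b_j\le1$, $b_j(s_j)=1$, and support within distance $1/2$ of $s_j$. Put
$$w_j=2+\varphi_j+b_j .$$
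For a weight $w$, the unique minimizer under $P$ is $T_w(P)=\int wy\,dP\big/\int w\,dP$.

*No loss can be removed.* If $i\ne j$, then $w_i(s_j)=w_i(t_j)$. So $L_i$ does not separate $\frac12(\delta_{s_j}+\delta_{t_j})$ from $\delta_{(s_j+t_j)/2}$.

*Faithfulness.* Suppose that $T_{w_j}(P)=T_{w_j}(Q)$ for all $j$. We show that $P=Q$. Since $b_j\to0$ pointwise, dominated convergence and density give $T_{2+\varphi}(P)=T_{2+\varphi}(Q)$ for every $\varphi\in V_1$. Taking $\varphi=0$ shows that $P$ and $Q$ have the same mean $m$.

Put $A_P(\varphi)=\int\varphi(y)(y-m)\,dP$ and $I_P(\varphi)=\int\varphi\,dP$. For $\varphi\in V$ and small $\tau\ne0$, the equality for $\tau\varphi$ reads
$$\frac{A_P(\varphi)}{2+\tau I_P(\varphi)}=\frac{A_Q(\varphi)}{2+\tau I_Q(\varphi)} .$$
It follows that $A_P=A_Q$ on $V$, and that $A_P(\varphi)\,(I_P-I_Q)(\varphi)=0$ for every $\varphi\in V$. A vector space is not the union of two proper subspaces, so one of the following cases holds.

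*Case 1: $I_P=I_Q$ on $V$.* Then $\nu=P-Q$ vanishes off $S$, and $\nu\{s_j\}=-\nu\{t_j\}$ for each $j$. The identity $A_P=A_Q$ gives $\nu\{s_j\}(s_j-t_j)=0$. Hence $\nu=0$.

*Case 2: $A_P=A_Q=0$ on $V$.* Then $P$ is concentrated on $S\cup\{m\}$, and
$$P\{s_j\}(s_j-m)+P\{t_j\}(t_j-m)=0\qquad\text{for all }j.$$
Both terms vanish unless $m$ lies in the open segment $(s_j,t_j)$. The same holds for $Q$. If $m$ lies in none of these disjoint segments, then $P=Q=\delta_m$.

Otherwise $m\in(s_j,t_j)$ for exactly one $j$. Let $\kappa$ be the law on $\{s_j,t_j\}$ with mean $m$. Both $P$ and $Q$ have the form $P_\beta=(1-\beta)\delta_m+\beta\kappa$. Since $w_j(s_j)-w_j(t_j)=1$,
$$T_{w_j}(P_\beta)-m=\frac{\beta\,\kappa\{s_j\}\,(s_j-m)}{(1-\beta)w_j(m)+\beta\int w_j\,d\kappa}.$$
This is injective in $\beta\in[0,1]$, so $P=Q$.

Lemma 3.4 now gives both assertions. ∎

### 3.5. Conditional dependence equals predictability under one loss

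A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The ratio $\omega(t)/t$ is nonincreasing. As $t\downarrow0$, it therefore either stays bounded or tends to infinity. For $h$ differentiable in $a$, put
$$\|h\|_\omega=\sup|h|+\sup|\nabla h|+\sup_{y,\ a\ne a'}\frac{|\nabla h(a,y)-\nabla h(a',y)|}{\omega(|a-a'|)} .$$
For $\omega(t)=t^\alpha$ this is the $C^{1,\alpha}$ norm, uniformly in $y$.

Call a continuous function $h$ *tame* if it is $C^2$ in $a$ and $h,\nabla h,\nabla^2h$ are bounded. The closure of the tame functions under $\|\cdot\|_\omega$ is a Banach space $\mathcal B_\omega$.

A loss $L_0$ is *$B$-semiconcave* if $L_0(a,y)-B|a|^2/2$ is concave in $a$ for every $y$. It is *semiconcave* if this holds for some $B\ge0$. Examples are the squared, Huber and expectile losses.

**Theorem 3.** *Let $d,q\ge1$ and let $\omega$ be a modulus.*

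*(i) Suppose that $\omega(t)/t\to\infty$ as $t\downarrow0$. There is an $h\in\mathcal B_\omega$, with $h\ge0$ and $\|h\|_\omega\le1$, that has the following property. For every semiconcave loss $L_0$, every $\eta>0$ and every $(X,Y,Z)$,*
$$X\perp\!\!\!\perp Y\mid Z\iff\Delta_{L_0+\eta h}=0 .$$

*(ii) Under the same hypothesis, fix a semiconcave loss $L_0$. Then $L_0+h$ is conditionally faithful for every $h$ in a dense $G_\delta$ subset of $\mathcal B_\omega$.*

*(iii) Suppose that $\omega(t)/t$ is bounded. Then no loss $|a-y|^2+h(a,y)$ with $\|h\|_\omega<\infty$ is faithful, and neither is any finite set of such losses.*

The function in (i) is a lacunary series in the manner of Weierstrass. An oscillation of height $M/\lambda^2$ and frequency $\lambda$ has curvature of order $M$, which can dominate that of $L_0$. Yet its $\omega$-norm tends to zero as $\lambda\to\infty$. The following lemma shows that the gain of such an oscillation survives in the sum.

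**Lemma 3.6.** *Let $L_0$ be $B$-semiconcave. Let $F(t,y)$ be a bounded loss with scalar prediction $t$, of period $1$ in $t$. Let $c,\lambda>0$, and let $r$ be Borel with $|r|\le\tau$. Then the loss*
$$L(a,y)=L_0(a,y)+cF(\lambda a_1,y)+r(a,y)$$
*satisfies $\Delta_L\ge c\,\Delta_F-B/(8\lambda^2)-2\tau$.*

*Proof.* For $a\in\mathbb R^d$ and $t\in\mathbb R$, let $u\in[0,1)$ be the fractional part of $\lambda a_1-t$. Put
$$a^-=a-\frac u\lambda e_1,\qquad a^+=a+\frac{1-u}\lambda e_1 .\tag{2}$$
Then $\lambda a_1^\pm\equiv t\pmod1$ and $a=(1-u)a^-+ua^+$. Semiconcavity gives
$$(1-u)L_0(a^-,y)+uL_0(a^+,y)\le L_0(a,y)+\frac{Bu(1-u)}{2\lambda^2}\le L_0(a,y)+\frac B{8\lambda^2}.\tag{3}$$

Apply this with $a=g(Z)$, where $\varepsilon_L(g)<\infty$, and with any measurable $t=t(X,Z)$. For $s\in[0,1]$, let $f_s(X,Z)$ equal $a^+$ if $s<u$ and $a^-$ otherwise. Then
$$\inf_f\varepsilon_L(f)\le\int_0^1\varepsilon_L(f_s)\,ds\le\varepsilon_L(g)-c\,\varepsilon_F(\lambda g_1)+c\,\varepsilon_F(t)+\frac B{8\lambda^2}+2\tau .$$
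Since $\lambda g_1$ is a function of $Z$, we have $\varepsilon_F(\lambda g_1)-\inf_t\varepsilon_F(t)\ge\Delta_F$. Take the infimum over $t$, and then over $g$. ∎

We next construct the periodic losses. Let $\Phi$ be a Borel map from $\mathbb R^q$ to a separable Hilbert space, with relatively compact range and $\|\Phi\|\le1/2$. Put
$$\mu(P)=\int\Phi\,dP,\qquad D^2=\mathbb E\,\|\mu(P_{X,Z})-\mu(P_Z)\|^2 .$$
The quantity $D^2$ is the numerator of the kernel partial correlation of [8]. The closed convex hull $\mathcal K$ of the range of $\Phi$ is compact and contains every $\mu(P)$. Let $N(\delta)$ be the least size of a $\delta$-net in $\mathcal K$.

**Lemma 3.7.** *There is an absolute constant $C_0\ge2$ such that the following holds for each $k\ge1$, with $n_k=C_0N(2^{-k})$. There is a smooth $1$-periodic curve $\gamma_k$ in $\mathcal K$ that passes within $2^{-k}$ of every point of $\mathcal K$, and for which $F_k(t,y)=\|\gamma_k(t)-\Phi(y)\|^2$ satisfies*
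$$0\le F_k\le1,\qquad|\partial_tF_k|\le n_k,\qquad|\partial_t^2F_k|\le n_k^2,\qquad\Delta_{F_k}\ge D^2-4^{-k}.$$
*Moreover, for all $M,\lambda>0$,*
$$\Big\|\frac M{\lambda^2}F_k(\lambda a_1,y)\Big\|_\omega\le\frac M{\lambda^2}+\frac{Mn_k}\lambda+\frac{Mn_k^2}{\lambda\,\omega(1/\lambda)} .\tag{4}$$

*Proof.* Join the $N=N(2^{-k})$ points of a net into a closed polygon. Traverse each edge in time $1/N$, using a fixed smooth monotone parametrization that is constant near both ends. The resulting curve has first derivative $O(N)$ and second derivative $O(N^2)$. This gives the three pointwise bounds.

Let $v=\mathbb E\|\Phi(Y)-\mu(P_{X,Z})\|^2$. By orthogonality, every $t=t(Z)$ has
$$\varepsilon_{F_k}(t)\ge\mathbb E\|\Phi(Y)-\mu(P_Z)\|^2=v+D^2 .$$
Choose $t(X,Z)$ so that $\gamma_k(t)$ is the first net point nearest to $\mu(P_{X,Z})$. Then $\varepsilon_{F_k}(t)\le v+4^{-k}$. This bounds the gain.

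Finally, at points a distance $s$ apart, the gradients of the function in (4) differ by at most
$$\min(Mn_k^2s,\ 2Mn_k/\lambda)\le Mn_k^2\min(s,1/\lambda).$$
Both $\omega(s)$ and $s/\omega(s)$ are nondecreasing, so $\min(s,1/\lambda)/\omega(s)$ is largest at $s=1/\lambda$. ∎

*Proof of Theorem 3.* Enumerate $\mathbb Q^q$ as $\xi_1,\xi_2,\dots$, and take
$$\Phi(y)=\big(2^{-j-1}e^{i\langle\xi_j,y\rangle}\big)_{j\ge1}\in\ell^2 .$$
This map is continuous and meets the requirements above. Characteristic functions are continuous and determine laws, so $\mu$ is injective. Hence $D=0$ exactly when $X\perp\!\!\!\perp Y\mid Z$.

(i) By hypothesis, the right side of (4) tends to $0$ as $\lambda\to\infty$. Start with $c_0=1$. For $k=1,2,\dots$, put
$$M_k=4^k\Big(k+\sum_{j<k}M_jn_j^2\Big).\tag{5}$$
Let $\lambda_k$ be the least positive integer for which the right side of (4), with $M=M_k$, is at most $2^{-k}$, and
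$$c_k:=M_k/\lambda_k^2\le4^{-k}c_{k-1}.\tag{6}$$
Define
$$h_k(a,y)=c_kF_k(\lambda_ka_1,y),\qquad h=\sum_{k\ge1}h_k .\tag{7}$$
Then $h\in\mathcal B_\omega$, $h\ge0$ and $\|h\|_\omega\le1$. We also have $\lambda_k\to\infty$ and $\sum_{j>k}c_j\le\frac124^{-k}c_k$.

Replacing $L_0$ by $L_0/\eta$, we may assume $\eta=1$. Let $L_0$ be $B$-semiconcave, and let $k\ge B$. By (5), the loss $L_0+\sum_{j<k}h_j$ is $4^{-k}M_k$-semiconcave. Apply Lemma 3.6 to it, with periodic term $h_k$ and remainder $\sum_{j>k}h_j$. This gives
$$\Delta_{L_0+h}\ge c_k(D^2-4^{-k})-\tfrac184^{-k}c_k-4^{-k}c_k\ge c_k\,(D^2-3\cdot4^{-k}).\tag{8}$$
If $D>0$, the right side is positive for large $k$. The converse is Proposition 3.3.

(ii) For $l\ge1$, let $U_l$ be the set of $h\in\mathcal B_\omega$ for which $\Delta_{L_0+h}$ is bounded away from zero over all triples with $D\ge1/l$. This set is open, because $|\Delta_{L_0+h}-\Delta_{L_0+h'}|\le2\sup|h-h'|$.

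To see that it is dense, let $h^0$ be tame. Then $L_0+h^0$ is $B$-semiconcave for some $B$. Choose $k$ with $4^{-k}\le1/(2l^2)$, and choose $M>Bl^2/4$. Put $h^\lambda=h^0+M\lambda^{-2}F_k(\lambda a_1,y)$. Whenever $D\ge1/l$, Lemmas 3.6 and 3.7 give
$$\Delta_{L_0+h^\lambda}\ge\frac1{\lambda^2}\Big(\frac M{2l^2}-\frac B8\Big)>0 .$$
So $h^\lambda\in U_l$, and $h^\lambda\to h^0$ as $\lambda\to\infty$ by (4). By Baire's theorem, $\bigcap_lU_l$ is a dense $G_\delta$. Each of its members gives a conditionally faithful loss.

(iii) Such a loss is coercive and has a Lipschitz gradient. At $y=a-re_i$ the gradient is $2re_i+O(1)$, and these vectors span $\mathbb R^q$ for large $r$. The loss is therefore regular, and Theorem 1 applies. ∎

### 3.6. Losses that vanish exactly at correct predictions

One may want a loss that is smallest when the prediction is correct. This requirement costs exactly one more loss.

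**Theorem 4.** *No single coercive loss with $L(y,y)\le L(a,y)$ for all $a,y$ is faithful. However, there is a continuous loss $L$ on $\mathbb R^q\times\mathbb R^q$ with the following properties.*

*(i) $\frac12|a-y|^2\le L(a,y)\le2|a-y|^2$.*

*(ii) $L(\cdot,y)$ is $C^1$ and strictly increasing along every ray from $y$.*

*(iii) The squared loss and $L$ together form a conditionally faithful set.*

For $q=1$, two quasiconvex losses thus achieve what no finite set of convex losses can.

*Proof.* For the first assertion we use the argument given in [3] for distance losses. If $P$ is not a point mass and has minimizer $a$, then $a$ is also a minimizer for $\delta_a$.

Let $h$ be the function (7), for any modulus as in Theorem 3(i). Put
$$\rho(r)=|r|^2+\tfrac12r_1|r|,\qquad\psi(r)=\frac{|r|^2}{1+|r|^2},$$
$$L(a,y)=\rho(y-a)+\tfrac1{10}\psi(y-a)\,h(a,y).$$
Property (i) is immediate. The gradient of $\rho$ is $1$-homogeneous and smooth away from $0$, hence Lipschitz. Since $\psi(r)\le|r|/2$ and $|\nabla\psi(r)|\le2|r|$, the second term of $L$ has gradient of norm at most $|y-a|/4$. Together with $\langle\nabla\rho(r),r\rangle=2\rho(r)\ge|r|^2$, this proves (ii).

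For (iii), let $P$ and $Q$ have a common mean $m$ and a common $L$-minimizer $a$. By Lemma 3.4 it suffices to show that $P=Q$.

*The case $a=m$.* Since $\partial_1\rho(r)\ge2r_1+|r|/2$,
$$\partial_{a_1}R_L(m,P)\le-\tfrac14\int|y-m|\,dP .$$
The left side vanishes, so $P=\delta_m$. Likewise $Q=\delta_m$.

*The case $a\ne m$.* Here $w=\int\psi(y-a)\,dP>0$. Let $P^a(dy)=\psi(y-a)P(dy)/w$. Fix $k$, choose $t$ with $\|\gamma_k(t)-\mu(P^a)\|\le2^{-k}$, and define $u$ and $a^\pm$ by (2) with $\lambda=\lambda_k$. Since $a$ is a minimizer,
$$0\le(1-u)R_L(a^-,P)+uR_L(a^+,P)-R_L(a,P).$$
We bound the contributions of three parts of $L$ to the right side, with constants $C$ independent of $k$.

- The part $\rho+\frac1{10}\psi\sum_{j<k}h_j$ is $C4^{-k}M_k$-semiconcave. This follows from (5), because $\psi$ has bounded derivatives up to order two, and the partial sums and their gradients are bounded by $1$. By (3), it contributes at most $C4^{-k}c_k$.
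- The part $\frac1{10}\psi\sum_{j>k}h_j$ contributes at most $4^{-k}c_k$.
- In the part $\frac1{10}\psi h_k$, replacing $\psi(y-a^\pm)$ by $\psi(y-a)$ costs at most $Cc_k/\lambda_k$. After this replacement, the contribution is exactly
$$\frac{c_kw}{10}\Big(\|\gamma_k(t)-\mu(P^a)\|^2-\|\gamma_k(\lambda_ka_1)-\mu(P^a)\|^2\Big).$$

Dividing by $c_k$ gives
$$w\,\|\gamma_k(\lambda_ka_1)-\mu(P^a)\|^2\le C\,(4^{-k}+1/\lambda_k).$$
So $\gamma_k(\lambda_ka_1)\to\mu(P^a)$. The same sequence converges to $\mu(Q^a)$, and hence $P^a=Q^a$.

Thus $P$ and $Q$ are proportional away from $a$. Write $P=(1-\beta)\delta_a+\beta\kappa$ and $Q=(1-\beta')\delta_a+\beta'\kappa$, with a common law $\kappa$. Then
$$\beta\int(y-a)\,d\kappa=m-a=\beta'\int(y-a)\,d\kappa .$$
Since $m\ne a$, we get $\beta=\beta'$. ∎

### 3.7. How large the gain can be

We now let labels lie in a compact set $\mathcal Y\subset\mathbb R^q$. Let $\Phi$ be any map as in Lemma 3.7 that takes all its values on $\mathcal Y$. Assume that, for some $\theta>0$,
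$$\log N(\delta)\asymp\delta^{-\theta}\qquad(\delta\downarrow0).\tag{9}$$

**Theorem 5.** *Assume (9).*

*(i) Let $\alpha\in(0,1)$, and let $h$ be the function (7) built from $\Phi$ and $\omega(t)=t^\alpha$. For every semiconcave loss $L_0$ there is a constant $C$ such that every triple with $D>0$ satisfies*
$$\Delta_{L_0+h}\ge\exp(-CD^{-\theta}).$$

*(ii) Let $L_1,\dots,L_m$ be coercive. Suppose that each has its minimizers, for all laws on $\mathcal Y$, in a fixed ball on which it is Lipschitz in $a$, uniformly in $y\in\mathcal Y$. Then there is a $c>0$ such that, for every small $\delta$, some triple with $Y\in\mathcal Y$ has*
$$D\ge\delta\qquad\text{and}\qquad\max_i\Delta_{L_i}\le\exp(-c\,\delta^{-\theta}).$$

Part (ii) applies in particular to $|a-y|^2+h$.

*Proof.* (i) Constants may change from line to line. By (9), $\log n_k\le C2^{\theta k}$. By (5), $M_{k+1}\le12\cdot4^kn_k^2M_k$, and so $\log M_k\le C2^{\theta k}$.

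For $\lambda\ge1$, the right side of (4) is at most $3Mn_k^2\lambda^{\alpha-1}$. The minimality of $\lambda_k$ therefore gives
$$\lambda_k\le2\max\Big\{(3\cdot2^kM_kn_k^2)^{1/(1-\alpha)},\ (4^kM_k/c_{k-1})^{1/2}\Big\}.$$
Hence $1/c_k\le\max\{\exp(C2^{\theta k}),\,4^{k+1}/c_{k-1}\}$. Iterating yields $\log(1/c_k)\le C2^{\theta k}+Ck^2\le C2^{\theta k}$.

Let $L_0$ be $B$-semiconcave, and take the least $k\ge\max(B,1)$ with $4^{1-k}\le D^2$. Since $D\le1$, we have $2^k\le C/D$. The proof of (8) holds for any $\Phi$ as in Lemma 3.7, and it gives
$$\Delta_{L_0+h}\ge4^{-k}c_k\ge\exp(-CD^{-\theta}).$$

(ii) The points $\mu(P)$, for laws $P$ on $\mathcal Y$, are dense in $\mathcal K$. A maximal $2\delta$-separated set of them is a $2\delta$-net of $\mathcal K$, so it has at least $N(2\delta)$ elements. For each element choose a corresponding law, and for that law choose minimizers of $L_1,\dots,L_m$.

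These tuples of minimizers lie in a bounded subset of $\mathbb R^{d'}$, where $d'=\sum_id_i$. Two of them, belonging to $P$ and $Q$ say, are therefore within $CN(2\delta)^{-1/d'}$ of each other. Using the minimizer of $P$ for both laws shows that $J_{L_i}(P,Q)\le CN(2\delta)^{-1/d'}$ for all $i$.

Let $Z$ be constant, and let $X$ be a fair coin choosing between $P$ and $Q$. Then $\Delta_{L_i}=J_{L_i}(P,Q)$ and $D=\frac12\|\mu(P)-\mu(Q)\|\ge\delta$. Now apply (9). ∎

**Example 3.8.** Take $\mathcal Y=[0,1]$ and $\Phi(y)=\frac12\mathbf 1\{y\le\cdot\}\in L^2[0,1]$. Then
$$4D^2=\int_0^1\mathbb E\big(\mathbb P(Y\le t\mid X,Z)-\mathbb P(Y\le t\mid Z)\big)^2\,dt .$$
For uniform $Y$, this is the numerator of the coefficient of [2]. The set $2\mathcal K$ consists of the nondecreasing functions from $[0,1]$ to $[0,1]$. Their $L^2$ entropy is $O(1/\delta)$ [17, Theorem 2.7.5]. The matching lower bound follows from the Varshamov–Gilbert lemma, applied to the step functions equal to $(i+\sigma_i)/n$ on $[i/n,(i+1)/n)$, with $\sigma_i\in\{0,1\}$. So (9) holds with $\theta=1$, and the optimal guarantee is $\exp(-\Theta(1/D))$.

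### 3.8. Short note: why the quantile losses are not minimal

Let $L_\alpha(a,y)=\alpha(y-a)_++(1-\alpha)(a-y)_+$, whose minimizers are the $\alpha$-quantiles.

**Proposition 3.9.** *For $I\subset(0,1)$, the set $\{L_\alpha:\alpha\in I\}$ is faithful if and only if $I$ is dense in $(0,1)$.*

*Proof.* If $P(-\infty,t]<\alpha<Q(-\infty,t]$, then every $\alpha$-quantile of $P$ exceeds $t$, and no $\alpha$-quantile of $Q$ does. So a dense $I$ separates all distinct laws. If $I$ misses an open interval, take two laws on $\{0,1\}$ whose masses at $0$ are distinct points of that interval. They have the same $\alpha$-quantiles for all $\alpha\in I$. ∎

In particular, the rational levels are faithful, although they have Lebesgue measure zero. The strictness asserted in [3, Theorem 2] holds for the removal of open sets of levels, which is the case its proof treats. It fails for general sets of positive measure, and no set of quantile losses is minimal.

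## 4. Discussion

The number of losses needed to equate dependence with predictability is governed by their regularity.

- **Convex losses.** Countably many are necessary and sufficient, and a minimal set exists in every dimension.
- **Perturbations of the squared loss.** With Lipschitz gradients, no finite set suffices. With any weaker modulus, one loss suffices, and a generic one does.
- **The cost of a single loss.** Under (9), the worst-case gain is exponentially small, with an exponent given by the entropy of the set of distributions.

These are statements about population risks. The loss of Theorem 3 is nonconvex, and we make no claim that it can be optimized efficiently. The impossibility results for testing conditional independence without assumptions [15, 16] continue to apply to any test built on it.

## Appendix A. The spanning condition in Theorem 1 is needed

**Proposition A.1.** *There is a faithful coercive loss with scalar predictions that is $C^\infty$ in $a$.*

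*Proof.* We use the digit functions of Schoenberg's space-filling curve [14]. Let $\sigma$ be smooth and $1$-periodic, with $|\sigma|\le1$, $\sigma=1$ on $[0,\frac16]$, and $\sigma=-1$ on $[\frac12,\frac23]$. As $a\in[0,1]$ runs over the numbers with base-4 digits $0$ and $2$, the sequence $(\sigma(4^ka))_{k\ge0}$ runs over all sign sequences.

Let $(g_k)_{k\ge0}$ enumerate the functions $\cos\langle\xi,y\rangle-r$ and $\sin\langle\xi,y\rangle-r$, with $\xi\in\mathbb Q^q$ and $r\in\mathbb Q\cap[-1,1]$. Let $\chi\ge0$ be smooth, vanish on $[0,1]$, and tend to infinity at infinity. The loss
$$L(a,y)=\chi(a)+\sum_{k\ge0}\frac{\sigma(4^ka)\,g_k(y)}{k!}$$
is coercive and $C^\infty$ in $a$. It has $H_L(P)=-\sum_k|\int g_k\,dP|/k!$. If $P\ne Q$, some $g_k$ has integrals of strictly opposite signs under $P$ and $Q$. Hence $J_L(P,Q)>0$, and Lemma 3.4 applies. ∎

## References

[1] I. Arieli and M. Mueller-Frank. Inferring beliefs from actions. *Games and Economic Behavior* 102:455–461, 2017.

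[2] M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *Annals of Statistics* 49, 2021.

[3] S. Burkart and F. J. Király. Predictive independence testing, predictive conditional independence testing, and predictive graphical modelling. arXiv:1711.05869.

[4] B. Dai, X. Shen and W. Pan. Significance tests of feature relevance for a black-box learner. arXiv:2103.04985.

[5] J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

[6] R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika* 108:857–879, 2021.

[7] F. Gressmann, F. J. Király, B. Mateen and H. Oberhauser. Probabilistic supervised learning. arXiv:1801.00753.

[8] Z. Huang, N. Deb and B. Sen. Kernel partial correlation coefficient: a measure of conditional dependence. *Journal of Machine Learning Research* 23, 2022.

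[9] J. Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.

[10] O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

[11] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research* 17, 2016.

[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[14] I. J. Schoenberg. On the Peano curve of Lebesgue. *Bulletin of the American Mathematical Society* 44, 1938.

[15] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 2020.

[16] D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

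[18] B. van Rooyen and R. C. Williamson. A theory of feature learning. arXiv:1504.00083.

[19] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
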